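\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\ZN}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cnt}{\mathrm{count}}
\newcommand{\scl}{\mathrm{scale}}

\begin{document}

\title{Exact Shielding among Polygons in the Plane Is Undecidable at Order Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Planar Shielding Is Undecidable at Order Six}
\institute{}
\maketitle

\begin{abstract}
A maximally permissive shield blocks an action only if no safe future remains after it. For bounds on a vehicle's position and its derivatives, such a shield can be synthesised on any finite grid. We show that it cannot in general be computed once the grid is removed, even in the plane and without an adversary. We construct one closed polygonal room and constant interval bounds on the first six derivatives of each coordinate, such that it is undecidable whether a point vehicle in a given rational state can stay safe forever. It is also undecidable whether the vehicle can move safely between two given states. The intervals contain zero in their interior but are not all symmetric, and the vehicle may touch the walls. The result holds in discrete time with rational data, and in continuous time with real algebraic data. In discrete time, it is moreover undecidable whether a state is winning on some finite grid. The proof uses the derivative bounds as walls. They force the two coordinates in turn, and each coordinate passes the configuration of a counter machine to the other before it is released.
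\end{abstract}

\section{Introduction}

A driver who is too fast to stop may still be safe, as long as there is a way to steer through whatever comes next. To tell such a driver from one who is bound to crash, we have to look ahead. This paper shows that, when enough derivatives of the motion are bounded, no algorithm can say how far.

A shield makes this distinction at runtime. It supervises a controller and removes the actions after which safety can no longer be guaranteed~\cite{bloem,alshiekh}. Cano, Henzinger, and Kueffner~\cite{cano} introduced shields for \emph{differential safety properties}, which constrain position, velocity, acceleration, jerk, and further derivatives. Their algorithms compute the maximally permissive shield on a finite state space, and they evaluate them on a vehicle in a planar grid. Among their open directions are symbolic synthesis and the relation between the discrete shield and the continuous system. Both lead to the same question: is the grid only a convenience, or is it what makes the maximally permissive shield computable?

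The plane gives reasons for optimism. Time-optimal motion among polygons under coordinatewise bounds on velocity and acceleration can be computed exactly~\cite{crr}. Reachability by paths of bounded curvature is decidable there~\cite{fortune}, and so is reachability for piecewise-constant vector fields~\cite{amp}. Moreover, a vehicle with derivative bounds has no modes in which to store a program. Its two coordinates are independent chains of integrators, and only the obstacles couple them. We show that bounds up to order six nevertheless make such a vehicle universal.

\begin{enumerate}
\item We construct a fixed polygonal room and fixed interval bounds on six derivatives for which the winning region and state-to-state reachability are undecidable. The data are rational in discrete time and real algebraic in continuous time.
\item In discrete time, we show that the maximally permissive shield from a fixed initial state is not computable. Neither the look-ahead needed to recognise a losing state nor the grid resolution needed to win has a computable bound.
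\item We give a mechanism by which a hierarchy of derivative bounds keeps a planar vehicle from ever stopping, while it transfers two real numbers exactly between its coordinates.
\end{enumerate}

These results concern exact safety: the vehicle is a point, it may touch the walls, and there is no safety margin. The bounds are imposed on each coordinate and are not all symmetric about zero. We make no claim about lower orders or Euclidean bounds, which are used in the experiments of~\cite{cano}. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

We treat discrete and continuous time together. Distances in the plane are measured in the maximum norm.

\paragraph{Time and derivatives.}
Fix a rational $\tau\geq0$. If $\tau>0$, time ranges over $\TT=\tau\ZN$, and $\partial f(t)=(f(t)-f(t-\tau))/\tau$ is the backward difference used in~\cite{cano}. If $\tau=0$, then $\TT=\RN$ and $\partial$ is the ordinary derivative. In that case trajectories have a Lipschitz fifth derivative, and conditions on $\partial^6$ hold almost everywhere. A \emph{trajectory} maps an interval of $\TT$ to $\RN^2$.

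We write $f[t_0,\dots,t_l]$ for a divided difference. If the nodes lie in $\TT$, it is a weighted average of values of $\partial^l f/l!$ taken between the extreme nodes.

\paragraph{Box properties.}
A \emph{room} is a finite union of compact convex polygons. A \emph{planar box property of order six} is a differential safety property
\begin{align*}
\varphi\;\equiv\;\partial^0\in F\;\land\;\bigwedge_{l=1}^{6}\partial^l\in I_l\times I_l,
\end{align*}
where $F$ is a room and each $I_l$ is a compact interval with $0$ in its interior. A trajectory is \emph{safe} if every conjunct holds wherever it can be evaluated.

The \emph{state} of a trajectory at time $t$ consists of its last six positions if $\tau>0$, and of its derivatives of orders $0,\dots,5$ if $\tau=0$. Safe trajectories can be shifted in time and concatenated at a common state. A state is \emph{winning} if an infinite safe trajectory starts in it.

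\paragraph{Shields and grids.}
For $\tau>0$, consider the game in which the controller picks the next position and the environment has no choice. The \emph{maximally permissive shield} permits a position exactly if the extended trajectory is safe and ends in a winning state. Restricting positions to $F\cap\frac1R\ZN^2$, for a positive integer $R$, gives a finite game to which the algorithms of~\cite{cano} apply. A state is \emph{winning on a grid} if, for some $R$, it lies on that grid and is winning in the restricted game.

\section{Limits of Exact Shielding}
\label{sec:main}

In our main result the property is fixed, and only the state of the vehicle varies.

\begin{theorem}[Undecidability in the plane]
\label{thm:main}
For every rational $\tau\geq0$ there is a planar box property of order six such that:
\begin{enumerate}
\item It is undecidable whether a given rational state is winning.
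\item It is undecidable whether a safe trajectory leads from one given rational state to another.
\item If $\tau>0$, it is undecidable whether a given rational state is winning on a grid.
\item If $\tau>0$, there is a rational winning state from which the maximally permissive shield is not computable. This holds even if the shield is only asked about rational positions after histories that it has permitted.
\end{enumerate}
The vertices of the room and the endpoints of the intervals are rational if $\tau>0$, and real algebraic if $\tau=0$.
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $\tau>0$ and take the property of Theorem~\ref{thm:main}. The backward fixpoint iteration for the winning region never stabilises. No computable function of a rational state bounds the number of steps for which a losing state can stay safe. No computable function bounds the least $R$ needed by a state that is winning on a grid.
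\end{corollary}

\paragraph{Outline.}
The vehicle circles a thin closed track. At any time one coordinate is \emph{forced}: it must use the largest allowed sixth derivative, or it will violate the bound on jerk. The other coordinate is free. Adding an affine function of time to the forced coordinate does not change its acceleration or jerk, so this coordinate can carry two real numbers. Twice per lap, the vehicle passes through a narrow slot in which the coordinates exchange roles. The slope and position of the slot determine an affine map that is applied to the two numbers.

\paragraph{Constants.}
We choose positive rational constants in the order $b,M,\eta,\kappa,\delta$. The constant $M$ is large, and the others are small in terms of what was chosen before. Constants in $O(\cdot)$ do not depend on $\delta$, on time, or on the input. We let $1/\delta$ be an even integer. Rescaling time only rescales the intervals $I_l$, so we may assume $\tau\in\{0,\delta^{10}\}$. Then $\TT$ contains all integer multiples of $1/4$ and of $\delta/2$.

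\section{Forced Motion}
\label{sec:forced}

We first describe the track, and then the exchange of roles.

\subsection{The Reference Orbit}

The Euler polynomial $E(t)=t^6-3t^5+5t^3-3t$ satisfies $E(t)+E(t+1)=2t^6$ and $E(1-t)=E(t)$. Let $z$ equal $E$ on $[0,1]$ and satisfy $z(t+1)=-z(t)$. This Euler spline is five times continuously differentiable, and its sixth derivative alternates between $720$ and $-720$.

Let $\psi$ be the continuous function of period $2$ with $\psi(t)=t-\frac12$ on $[0,1]$ and $\psi'(t)=1-24024\,(t-1)^6(2-t)^6$ on $[1,2]$. The constant makes $\psi'$ integrate to zero over a period. The \emph{reference orbit} is
\begin{align*}
\Gamma(t)\coloneqq\bigl(z(t)+b\,\psi(t),\;-z(t)-b\,\psi(t-1)\bigr).
\end{align*}
For $j\in\ZN$, let $u_j$ denote the first coordinate of the plane if $j$ is even, and the second if $j$ is odd. It is the coordinate that will be forced during $[j,j+1]$. On that interval,
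\begin{align}
\label{eq:gamma}
u_j(\Gamma(t))=E(t-j)+(-1)^j\,b\,(t-j-\tfrac12).
\end{align}
In a thin tube around $\Gamma$, this coordinate determines where the vehicle is.

\begin{lemma}[Tracking]
\label{lem:track}
For small $b$, the orbit $\Gamma$ is a simple closed curve of period $2$ with nonzero velocity. For all $M,\eta>0$ there is $\kappa>0$ with the following property. Let $\tau\leq\kappa$ and $t_0\in\{j,j+\frac34\}$. Let $x$ be a trajectory on $[t_0,j+1]$ with $\|\partial x\|,\|\partial^2x\|\leq M$ that stays within $\kappa$ of $\Gamma(\RN)$. Suppose that $\|x(t_0)-\Gamma(t_0)\|\leq\kappa$ and that $|u_j(x(t))-u_j(\Gamma(t))|\leq\kappa$ for all $t$. Then $\|x(t)-\Gamma(t)\|\leq\eta$ for all $t$.
\end{lemma}

We let $M$ exceed the norms of the first six derivatives of $\Gamma$ by at least $1000$. Since $\Gamma$ is simple, we can choose $\eta$ such that
\begin{align}
\label{eq:eta}
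\|\Gamma(t)-\Gamma(t')\|\leq5\eta\quad\Longrightarrow\quad\operatorname{dist}(t-t',2\ZN)\leq\tfrac18 .
\end{align}
We then take $\kappa$ from Lemma~\ref{lem:track}. The \emph{tube} is a finite union of rational squares that contains the $\kappa/2$-neighbourhood of $\Gamma(\RN)$ and lies in its $\kappa$-neighbourhood.

\subsection{The Handover}

We perturb $E$ so that the vehicle makes a small slalom at every integer time. Let
\begin{align*}
S(t)&\coloneqq t^6-\tfrac{15}{2}\delta^2t^4+12\delta^4t^2,\\
P(t)&\coloneqq E(t)-\tfrac{15}{2}\delta^2(t^4-2t^3+t)+12\delta^4(t^2-t).
\end{align*}
Then
\begin{align}
\label{eq:slalom}
P(t)+P(t+1)=2S(t),\qquad S'(t)=6t(t^2-\delta^2)(t^2-4\delta^2).
\end{align}
So $S$ has local minima at $-2\delta,0,2\delta$ and local maxima at $\pm\delta$.

\paragraph{Derivative bounds.}
On $\TT\cap[-4\delta,1+4\delta]$, let $\partial^2P$ attain its maximum $A$ at time $T_A$, and let $\partial^3P$ attain its minimum $-J$ at time $T_J$. From $P'''(\frac12)=0$ and $P''''(t)=360(t^2-t)-180\delta^2$ we obtain
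\begin{align*}
A&=\tfrac{75}{8}+O(\delta^2), & T_A&=\tfrac12+O(\delta^2),\\
J&=30+O(\delta^2), & T_J&=1+\tfrac12\delta^2+O(\delta^4).
\end{align*}
The intervals of Theorem~\ref{thm:main} are
\begin{gather*}
I_2=[-M,A],\qquad I_3=[-J,M],\qquad I_6=[-M,720],\\
I_1=I_4=I_5=[-M,M].
\end{gather*}
A coordinate that follows $P$ has the largest allowed sixth derivative. It touches the acceleration bound at $T_A$ and the jerk bound at $T_J$.

The next lemma is the core of the construction. In it, $d$ is the deviation of the coordinate that was forced until time $0$, and $r$ is the deviation of the coordinate that is about to be forced. Nothing is assumed about the initial state of $r$. The alternating inequalities will come from five walls that touch the slalom.

\begin{lemma}[Handover]
\label{lem:handover}
Let $\delta$ be small and $\mu>0$. Let $t_1,\dots,t_5\in\TT$ satisfy $|t_i-(i-3)\delta|\leq\delta^2$. Let $d$ and $r$ be real functions on $\TT\cap[-4\delta,t_5]$ and $\TT\cap[t_1,T_J]$, with $\partial^6d\leq0$ and $\partial^6r\leq0$, and let $d$ vanish up to time $0$. Suppose that
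\begin{gather*}
(-1)^{i+1}\bigl(r(t_i)+\mu d(t_i)\bigr)\geq0\quad(1\leq i\leq5),\\
\partial^2r(T_A)\leq0,\qquad\partial^3r(T_J)\geq0 .
\end{gather*}
Then $d$ and $r$ vanish identically.
\end{lemma}

\begin{example}
Take $d=0$ and $r(t)=\alpha t^4+\alpha't^5$, and let $\delta$ tend to zero. The five alternating inequalities give $\alpha\geq0$. The acceleration bound at time $\frac12$ gives $\alpha'\leq-\frac65\alpha$, and the jerk bound at time $1$ gives $\alpha'\geq-\frac25\alpha$. Hence $r=0$. Either bound alone would leave room for a deviation.
\end{example}

\section{Computing with a Forced Vehicle}
\label{sec:compute}

A handover can only multiply the stored numbers by a factor very close to $1$. We first show that this suffices for universal computation, and then build the room.

\subsection{Drift Machines}

\begin{definition}[Drift machine]
A \emph{drift machine} has finitely many control states. For each control state $q$ and each sign in $\{-,+\}$ it has at most one transition $e$, with a target $q'$ and rational numbers $\mu_e>0$ and $c_e$. The transition applies to a configuration $(q,w,v)$ if $w$ has that sign, and it leads to
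\begin{align*}
\bigl(q',\;\mu_e(w+v)+c_e,\;\mu_ev\bigr).
\end{align*}
A run ends when no transition applies.
\end{definition}

Fix a two-counter machine $\cM$ that clears its counters before it halts, and for which two sets of inputs are undecidable: those on which it halts, and those on which it runs forever with bounded counters. The proof of the next lemma recalls why $\cM$ exists.

\begin{lemma}[Universality]
\label{lem:drift}
There is a finite directed graph without self-loops or parallel edges that, for every $\gamma\in(0,1)$, is the transition graph of a drift machine with $|\mu_e-1|\leq\gamma$ and $|c_e|\leq3$. Each input $n$ has a computable rational start configuration whose run satisfies:
\begin{enumerate}
\item Every configuration has $0<v\leq1$ and $v/2\leq|w|\leq5$.
\item The run is finite exactly if $\cM$ halts on $n$. In that case it has at least six configurations, and the last six do not depend on $n$.
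\item If $\cM$ runs forever with bounded counters, the run visits finitely many configurations. If the counters are unbounded, $v$ takes infinitely many values.
\end{enumerate}
\end{lemma}

Intuitively, $v=1/N$ stores an integer $N$. The machine reads $N$ modulo $6$ by counting the steps that $w$ needs to drift from $-1$ to $0$. We use the lemma with $\gamma=\delta^7$. The graph does not depend on $\gamma$, so it is fixed before $\delta$.

\subsection{Runs as Trajectories}

Number the control states and put $\ell_q=100\cdot2^q$. We encode the $j$-th configuration $C_j=(q_j,w_j,v_j)$ of a run, for $j\geq0$, by the affine function
\begin{align*}
f_j(t)\coloneqq\ell_{q_j}+w_j+v_j(t-j-1),
\end{align*}
and we put $f_{-1}=0$. For a transition $e$ from $q$ to $q'$, let $\hat c_e=\ell_{q'}-\mu_e\ell_q+c_e$. Let $D_e$ be $[\ell_q,\ell_q+6]$ if the sign of $e$ is $+$, and $[\ell_q-6,\ell_q]$ otherwise. For $j\geq1$, Lemma~\ref{lem:drift}(1) and a direct calculation give
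\begin{align}
e\text{ applies to }C_{j-1}&\iff f_{j-1}(j+\delta/2)\in D_e,\label{eq:guard}\\
e\text{ applies to }C_{j-1}&\implies f_j=\mu_ef_{j-1}+\hat c_e.\label{eq:step}
\end{align}
A nonzero difference of two powers of two determines both powers. Hence, for small $\delta$, the numbers $\hat c_e$ differ pairwise by at least $90$.

\paragraph{The witness.}
Define the polynomials
\begin{align*}
p_j(t)\coloneqq P(t-j)+(-1)^j\bigl(b\,(t-j-\tfrac12)+\delta^3f_j(t)\bigr).
\end{align*}
The \emph{witness} $x^*$ of a run has $u_j(x^*)=p_j$ on the interval $[j-4\delta,j+1+4\delta]$, which we call \emph{stint} $j$. In the \emph{gap} between stints $j$ and $j+2$, the coordinate $u_j(x^*)$ is $u_j(\Gamma)$ plus the polynomial of degree at most $11$ that makes the derivatives of orders $0,\dots,5$ continuous at both ends.

We use $x^*$ from time $\frac12$ on, and up to time $j$ if the run ends in $C_j$. It is piecewise polynomial with rational coefficients. The \emph{start state} of input $n$ is the state of $x^*$ at time $\frac34$. It is rational and computable from $n$.

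\subsection{The Room}

Fix the parity $\sigma=(-1)^j$ and use the local time $s=t-j$. Write $\xi=u_{j-1}$ and $\zeta=u_j$ for the two coordinates, and put
\begin{align*}
X(s)=P(s+1)-\sigma b(s+\tfrac12),\qquad Y(s)=P(s)+\sigma b(s-\tfrac12).
\end{align*}
Then $p_{j-1}=X-\sigma\delta^3f_{j-1}$ and $p_j=Y+\sigma\delta^3f_j$. For each transition $e$, define a linear function on the plane and a polynomial by
\begin{align*}
\nu_e\coloneqq\zeta+\mu_e\xi,\qquad n_e(s)\coloneqq Y(s)+\mu_eX(s)+\sigma\delta^3\hat c_e .
\end{align*}
By~\eqref{eq:step}, a witness that takes transition $e$ has $\nu_e=n_e(s)$ for $|s|\leq4\delta$, whatever numbers it carries. This is why straight walls can touch all such witnesses. By~\eqref{eq:slalom},
\begin{align}
\label{eq:ne}
n_e=2S-\sigma b+\sigma\delta^3\hat c_e+(\mu_e-1)X .
\end{align}

For $1\leq i\leq5$, let $t_i$ minimise $(-1)^{i+1}n_e$ among the points of $\TT$ within $\delta/4$ of $(i-3)\delta$. These times depend on $e$ and $\sigma$. Since $n_e'=2S'+O(\delta^7)$, we have $t_i=(i-3)\delta+O(\delta^3)$. Finally, let
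\begin{align*}
[\xi^-,\xi^+]\coloneqq X(\delta/2)-\sigma\delta^3D_e,\qquad \nu^*\coloneqq n_e(\delta/2).
\end{align*}

\begin{definition}[Plugs and slots]
The \emph{plug} of parity $\sigma$ is the open rectangle given by $X(-3\delta)<\xi<X(3\delta)$ and $|\zeta-Y(0)|<2\eta$. Its \emph{slot} for transition $e$ consists of the points with $X(-3\delta)\leq\xi\leq X(3\delta)$ that satisfy:
\begin{enumerate}
\item[(a)] $|\nu_e-n_e(0)|\leq\delta^5$.
\item[(b)] For each $i$, if $|\xi-X(t_i)|<\delta/2$, then $(-1)^{i+1}(\nu_e-n_e(t_i))\geq0$.
\item[(c)] If $|\xi-X(\delta/2)|<\delta/2$, then $\xi>\xi^+$ implies $\nu_e-\nu^*\geq\delta^6(\xi-\xi^+)$, and $\xi<\xi^-$ implies $\nu_e-\nu^*\leq\delta^6(\xi-\xi^-)$.
\end{enumerate}
The room $F$ is the tube with the two plugs removed and all slots added back.
\end{definition}

Condition (b) provides the five walls of the handover. Condition (c) admits only configurations to which $e$ applies. Each slot is a finite union of closed trapezoids, so $F$ is a room. The plugs are centred at $\Gamma(0)$ and $\Gamma(1)$, and they are disjoint by~\eqref{eq:eta}.

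The next two lemmas say that the vehicle can follow the run, and that it must.

\begin{lemma}[Completeness]
\label{lem:complete}
For every input, the witness restricted to $\TT$ is safe.
\end{lemma}

\begin{lemma}[Soundness]
\label{lem:sound}
Let $j\geq0$, and let $x$ be a trajectory that is in the start state of an input at time $\frac34$ and is safe up to time $j+2$. Then the run on this input has a configuration $C_j$. Moreover, $u_j(x(t))=p_j(t)$ and $\|x(t)-\Gamma(t)\|\leq\eta$ for $\max\{j,\frac34\}\leq t\leq j+1$.
\end{lemma}

\section{Related Work}

\paragraph{Shields and inevitable collisions.}
Shields were introduced for finite reactive systems~\cite{bloem} and later applied to reinforcement learning~\cite{alshiekh}. Our specifications are conjunctive hierarchies in the language of~\cite{cano}, interpreted over real positions. That paper bounds the cost of synthesis on each finite state space. Theorem~\ref{thm:main}(3) concerns the choice of that state space. In robotics, losing states are known as inevitable collision states~\cite{fraichard}.

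\paragraph{Kinodynamic planning.}
The closest positive result is the exact planar algorithm of Canny, Rege, and Reif~\cite{crr} for order two. Fortune and Wilfong~\cite{fortune} decide reachability under a curvature bound. In three dimensions, time-optimal planning at order two is NP-hard, and it can be approximated when a safety margin is imposed~\cite{dxcr}. Encoding information in paths through narrow slits goes back to Canny and Reif~\cite{cannyreif}. Decidability under differential constraints is studied in~\cite{cheng}, and Solovey~\cite{solovey} surveys the complexity of planning. We know of no earlier undecidability result for the plane with polygonal obstacles and constant derivative bounds.

\paragraph{Undecidable dynamics.}
Piecewise affine maps of the plane~\cite{moore,koiran} and piecewise-constant vector fields in three dimensions~\cite{amp} are universal. There the program is written into the dynamics. Undecidability is also known for multi-mode systems with obstacles~\cite{krishna}, for linear systems with non-convex control sets~\cite{fijalkow}, and for task and motion planning with semialgebraic constraints~\cite{vega}. Our drift machines are piecewise affine maps of a special form, and Lemma~\ref{lem:drift} adapts Minsky's encoding of two counters in one integer~\cite{minsky}.

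\paragraph{Extremal splines.}
Euler splines are the extremal functions of the Landau--Kolmogorov inequalities between derivatives~\cite{schoenberg}, which motivates our reference orbit. The proof of Lemma~\ref{lem:handover} uses classical tools of approximation theory, namely alternation and Peano kernels; see~\cite{karlin} for background.

\section{Conclusion}

We showed that exact shielding and exact planning are undecidable for a point vehicle in a fixed polygonal room, under interval bounds on six derivatives. A synthesis method that always terminates on this class must therefore give up exactness, for instance by fixing a grid or by allowing a margin.

Three questions remain. First, we do not know the smallest order at which the plane becomes undecidable. Second, each coordinate of our witness has maximal sixth derivative for more than half of the time, which requires an asymmetric interval $I_6$. Symmetric or Euclidean bounds would need a different orbit. Third, in continuous time the walls are tangent at algebraic times, and we do not know whether rational data suffice.

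\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:forced}}

\begin{proof}[of Lemma~\ref{lem:track}]
\emph{The curve.}
We have $\psi(1-t)=-\psi(t)$ and $z(-t)=-z(t)$. The sum of the coordinates of $\Gamma$ is $b(\psi(t)-\psi(t-1))$. It is even, and its derivative is positive on $(0,1)$. So two distinct times in $(-1,1]$ can give the same point only if they are $t$ and $-t$ with $0<t<1$.

The difference of the coordinates is $2z(t)+b(\psi(t)+\psi(t-1))$, which is odd. The polynomial $E$ is convex on $[0,1]$, with $E(0)=E(1)=0$ and $E(\frac12)=-\frac{61}{64}$. Hence $z(t)\leq-\min\{t,1-t\}$ there. The function $\psi(t)+\psi(t-1)$ is Lipschitz and vanishes at $0$ and $1$. For small $b$ the difference is therefore negative on $(0,1)$, and $\Gamma(t)\neq\Gamma(-t)$.

The velocity is nonzero at non-integer times because the sum has nonzero derivative. It is nonzero at integer times because $|z'|=3$ there.

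\emph{Tracking.}
Suppose that the claim fails for a sequence $\kappa\to0$. By periodicity we may fix $j$ and $t_0$. Interpolate discrete trajectories linearly. By the bounds on $\partial x$ and $\partial^2x$ and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a $C^1$ curve in $\Gamma(\RN)$. Since $\Gamma$ is a regular simple curve, the limit is $\Gamma(\theta(t))$ for a $C^1$ function $\theta$ with $\theta(t_0)=t_0$. With $p=u_j\circ\Gamma$, we have $p(\theta(t))=p(t)$. It suffices to show that $\theta(t)=t$ throughout.

Let $t'$ be maximal such that $\theta(t)=t$ on $[t_0,t']$, and suppose that $t'<j+1$. If $p'(t')\neq0$, then $p$ is injective near $t'$, which contradicts maximality. By~\eqref{eq:gamma}, $p$ is strictly convex on $[j,j+1]$, and its only critical point there is close to $j+\frac12$. If $t'$ is this point, then $t'>t_0$, so $\theta'(t')=1$. For $t$ slightly above $t'$, both $t$ and $\theta(t)$ then lie to the right of $t'$, where $p$ is injective. This again contradicts maximality.
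\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:handover}]
We add the seven inequalities with positive weights, and show that the resulting sum cannot be positive.

\emph{Step 1: the weights.}
Let $\omega(t)=\prod_i(t-t_i)$. Its coefficients differ from those of $t^5$ by $O(\delta^2)$. Define
\begin{align*}
\Phi(f)\coloneqq\beta\,\partial^3f(T_J)-\partial^2f(T_A),
\end{align*}
where $\beta$ is chosen so that $\Phi(\omega)=0$. Then $\beta=\frac1{24}+O(\delta^2)$. The functional $\Phi$ vanishes on affine functions. Up to $O(\delta^2)$, its values on $t^2,t^3,t^4$ are $-2,-\frac{11}4,-2$.

Let $\Lambda f$ be the polynomial of degree at most $4$ that interpolates $f$ at $t_1,\dots,t_5$, and put $G(f)\coloneqq-\Phi(\Lambda f)$. The Lagrange and Newton forms of $\Lambda f$ give
\begin{align}
G(f)&=\sum_{i=1}^5\frac{2+O(\delta)}{\omega'(t_i)}\,f(t_i),\label{eq:lagrange}\\
G(f)&=2f[t_3,t_4,t_5]+\bigl(\tfrac{11}4+O(\delta)\bigr)f[t_2,\dots,t_5]+\bigl(2+O(\delta)\bigr)f[t_1,\dots,t_5],\label{eq:newton}
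\end{align}
with coefficients that do not depend on $f$. The sign of $\omega'(t_i)$ is $(-1)^{i+1}$. Put $\Psi\coloneqq\Phi+G$. By~\eqref{eq:lagrange}, the hypotheses imply
\begin{align}
\label{eq:sum}
0\;\leq\;\Phi(r)+G(r+\mu d)\;=\;\Psi(r)+\mu G(d),
\end{align}
and equality on the left holds only if all seven inequalities are equalities. The functional $\Psi$ vanishes on polynomials of degree at most $4$ and on $\omega$. Hence it vanishes on all polynomials of degree at most $5$.

\emph{Step 2: $G(d)\leq0$, with equality only if $d=0$.}
Since $d$ vanishes initially and $\partial^6d\leq0$, we have $\partial^ld\leq0$ for all $l\leq6$. So the three divided differences of $d$ in~\eqref{eq:newton} are nonpositive. If $G(d)=0$, they all vanish, and $\Lambda d$ is affine. As $d(t_1)=d(t_2)=0$, this gives $d(t_5)=0$. Since $d$ is nonincreasing, $d=0$.

\emph{Step 3: $\Psi(r)\leq0$, with equality only if $r$ has degree at most $5$.}
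For $s\in\TT$, let $g_s(t)=\prod_{l=-2}^{2}(t-s-l\tau)$ for $t\geq s$, and $g_s(t)=0$ for $t<s$. For $\tau=0$ this is $(t-s)_+^5$. For $\tau>0$, its sixth difference is positive on the window centred at $s$ and zero on all other windows. In both cases, all its divided differences of order at most $5$ on $\TT$ are nonnegative.

By Taylor's formula or its discrete analogue, $r$ is a polynomial of degree at most $5$ minus $\int g_s\,\mathrm dm(s)$. Here $m$ is a nonnegative measure on the points of $\TT$ with $t_1+2\tau<s<T_J-2\tau$. It suffices to show that $\Psi(g_s)>0$ for these $s$.

Suppose first that $s\geq t_5$, so that $G(g_s)=0$. If $s\geq T_A$, then $\Psi(g_s)=\beta\,\partial^3g_s(T_J)>0$. Otherwise
\begin{align*}
\Psi(g_s)=\tfrac52\bigl((1-s)^2-(1-2s)_+^3\bigr)+O(\delta^2).
\end{align*}
For $s\leq\frac12$, the bracket is at least $(1-s)^2-(1-2s)^2\geq s/2\geq\delta/2$. For $\frac12<s<T_A$, it is $\frac14+O(\delta^2)$. In both cases $\Psi(g_s)>0$.

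Now suppose that $s<t_5$, and let $\bar g(t)=g_s(2s-t)$. Then $g_s-\bar g$ is a polynomial of degree $5$, and $\Phi(\bar g)=0$. Hence $\Psi(g_s)=G(\bar g)$. The divided differences of $\bar g$ of even order are nonnegative, so only the middle term of~\eqref{eq:newton} can be negative.

If $s\leq t_2$, that term vanishes, and $\bar g[t_1,\dots,t_5]=\bar g(t_1)/\omega'(t_1)>0$. If $s>t_2$, the middle term is $O(\delta^2)$, because $\bar g(t_i)=O(\delta^5)$ and the nodes are at least $\delta/2$ apart. Rescaling time by $\delta$ gives
\begin{align*}
\bar g[t_1,\dots,t_5]=\delta\,K(s/\delta)+O(\delta^2),
\end{align*}
where $K(a)$ is the divided difference of $t\mapsto(a-t)_+^5$ at $-2,-1,0,1,2$. The fourth derivative $120(a-t)_+$ of this function is nondecreasing in $a$, so $K$ is nondecreasing. Also $K(-1)=\frac1{24}$. Since $s/\delta\geq-1-\delta$, we obtain $\bar g[t_1,\dots,t_5]\geq\delta/25$ for small $\delta$. Thus $G(\bar g)>0$.

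\emph{Step 4: conclusion.}
By~\eqref{eq:sum} and Steps 2 and 3, $d=0$, the function $r$ is a polynomial of degree at most $5$, and all seven inequalities are equalities. So $r$ vanishes at $t_1,\dots,t_5$ and is a multiple of $\omega$. Since $\partial^3r(T_J)=0$ and $\partial^3\omega(T_J)>0$, we have $r=0$.
\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:compute}}

\begin{proof}[of Lemma~\ref{lem:drift}]
\emph{The counter machine.}
Every Turing machine is simulated step by step by a two-counter machine whose counters encode its current configuration~\cite{minsky}. Take a Turing machine that runs the $k$-th program on inputs $2k$ and $2k+1$, while counting its steps. If the program stops, the machine halts on the even input and enters an idle loop on the odd input. The simulating counter machine, extended to clear its counters before halting, is a suitable $\cM$.

We represent counters $(k_1,k_2)$ by $N=N_02^{k_1}3^{k_2}$, where $N_0$ is a large power of $5$. The current instruction $\iota$ and the residue $k$ of $N$ modulo $6$ determine the next instruction $\iota'$. They also determine a factor $\lambda\in\{\frac13,\frac12,1,2,3\}$ such that the next value of $N$ is $N/\lambda$.

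\emph{Parameters.}
Choose a large $m\equiv4\pmod 6$. For each $\lambda$, choose a rational $\rho$ so close to $\lambda^{1/m}$ that both $\rho$ and $\rho'\coloneqq\lambda\rho^{-m}$ are within $\gamma$ of $1$, and $\rho^i\in[\frac14,4]$ for $0\leq i\leq m$. Put $s_i=\sum_{l=1}^i\rho^{-l}$, and choose a rational $c$ with $s_{m-1}<1/c<s_m$. Then $0<c\leq4/(m-1)\leq1$.

The sequence with $a_0=-1$ and $a_{i+1}=\rho a_i+c$ satisfies $a_i=\rho^i(cs_i-1)$. Hence $-4\leq a_i<0$ for $i<m$, and $0<a_m<c$. Let $a^*$ be the least $|a_i|$ over all $i\leq m$ and all $\lambda$. We take $N_0\geq8(m+3)/a^*$.

\emph{Transitions.}
The control states are $\cnt(\iota,k)$ and $\scl(\iota,k,i)$, with $k\in\ZN_6$ and $i\in\ZN_2$. For a non-halting instruction $\iota$, the transitions are
\begin{align*}
\begin{array}{l|c|l|c|c}
\text{source}&\ \text{sign}\ &\ \text{target}&\ \mu_e\ &c_e\\\hline
\cnt(\iota,k)&-&\ \cnt(\iota,k+1)&1&0\\
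\cnt(\iota,k)&+&\ \scl(\iota,k,0)&1&-1\\
\scl(\iota,k,i)\ &-&\ \scl(\iota,k,i+1)\ &\rho&c\\
\scl(\iota,k,i)&+&\ \cnt(\iota',0)&\rho'&\ -1-\rho'a_m
\end{array}
\end{align*}
For the halting instruction we keep only the first row, and only for $k=0,\dots,4$. The graph does not depend on $\gamma$, and it has no self-loops or parallel edges.

\emph{Simulation.}
If $w=a+hv$, then a transition $e$ leads to a configuration of the same form, with $a$ replaced by $\mu_ea+c_e$ and $h$ replaced by $h+1$. We represent $(\iota,N)$ by the control state $\cnt(\iota,0)$ with
\begin{align*}
v=1/N,\qquad w=-1+(m+\tfrac52)v.
\end{align*}
This defines the start configurations.

In the counting states, $w$ is an odd multiple of $v/2$. It first becomes positive, with $w=v/2$, after $N-m-2$ steps. Since $m+2\equiv0\pmod6$, the control state then records $N$ modulo $6$. The next step gives $w=a_0+\frac32v$.

After $i\leq m$ steps of the third kind, we have $v=\rho^i/N$ and $w=a_i+(i+\frac32)v$. The last summand lies between $v$ and $a^*/2$. So $w$ has the sign of $a_i$, and $v\leq|w|\leq5$. Hence exactly $m$ such steps are taken. The step of the fourth kind then gives $v=\lambda/N$ and $w=-1+(m+\frac52)v$, which represents $(\iota',N/\lambda)$.

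This proves (1) and (3). At the halting instruction we have $N=N_0$, and the run ends after five more steps, which proves (2).
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:complete}]
On each stint, $p_j$ and $u_j(\Gamma)$ differ by $O(\delta)$ in the derivatives of orders $0,\dots,5$. Each gap has length $1-8\delta$, so the interpolating polynomial and all its derivatives are $O(\delta)$ on the gap. Hence $x^*-\Gamma$ and its first five derivatives are $O(\delta)$ everywhere. In particular, $x^*$ stays in the tube.

\emph{Derivative bounds.}
We first consider ordinary derivatives. The bounds involving $M$ hold by the choice of $M$. On a stint, $p_j$ differs from a shift of $P$ by an affine function, so its derivatives of orders $2$, $3$, and $6$ are those of $P$.

On a gap, write $u(s)$ for the coordinate, where $s\in[4\delta,1-4\delta]$ is the time since the last integer. For small $b$ and $\delta$, the first six derivatives of $u$ differ from those of $-E$ by less than $1$. Thus $u^{(6)}<0$ and $u''<1$. For $s\geq\frac14$, we have $-E'''(s)>-21$, so $u'''>-22$. For $s\leq\frac14$, we have $-E^{(5)}(s)\geq180$, so $u''''$ increases from $P''''(1+4\delta)>0$. In this range, therefore,
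\begin{align*}
u'''(s)\geq P'''(1+4\delta)\geq-J+\delta^2 .
\end{align*}
This proves the bounds for $\tau=0$.

For $\tau>0$, a difference quotient of order $l$ is an average of the $l$-th derivative over a window of length $l\tau$. This gives the bounds $\pm M$ and $720$. A window inside a stint satisfies the bounds $A$ and $-J$ by their definition. Any other window lies within $3\tau$ of a gap, where the margins above exceed the error $O(\tau)$.

\emph{Slots.}
Suppose that $x^*(t)$ lies in a plug. By~\eqref{eq:eta}, $t=j+s$ for some $j$ of the corresponding parity and $|s|\leq\frac18$. In this range, $\xi(x^*)$ is increasing. For $|s|\leq4\delta$ it equals $X(s)+O(\delta^3)$, and its derivative lies in $[2.9,3.1]$, since $E'(1)=3$. It follows that $|s|<4\delta$.

Let $e$ be the transition from $C_{j-1}$ to $C_j$, so that $\nu_e(x^*(t))=n_e(s)$. We check that $x^*(t)$ lies in the slot of $e$. Condition (a) holds because~\eqref{eq:ne} gives $n_e(s)-n_e(0)=O(\delta^6)$. The premise of (b) implies $|s-t_i|<\delta/5$, and then its conclusion is the definition of $t_i$.

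The premise of (c) implies $|s-\delta/2|<\delta/5$. On this interval, $n_e'\geq\delta^5$ by~\eqref{eq:slalom} and~\eqref{eq:ne}. By~\eqref{eq:guard}, the witness has $\xi\in[\xi^-,\xi^+]$ at local time $\delta/2$. So if $\xi>\xi^+$ at local time $s$, then $s>\delta/2$ and
\begin{align*}
\nu_e-\nu^*\geq\delta^5(s-\delta/2)\geq\delta^5(\xi-\xi^+)/3.1\geq\delta^6(\xi-\xi^+).
\end{align*}
The case $\xi<\xi^-$ is symmetric.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
We show by induction on $j$ that $C_j$ exists, that $u_j(x)=p_j$ on the stated interval, and that $x-\Gamma=O(\delta)$ at its left end. Since $F$ lies in the $\kappa$-neighbourhood of $\Gamma(\RN)$, Lemma~\ref{lem:track} then gives $\|x-\Gamma\|\leq\eta$ on the whole interval.

\emph{Base case.}
The function $d=u_0(x)-p_0$ has the zero state at time $\frac34$, and $\partial^6d\leq0$. So $\partial^3d$ starts at zero and is nonincreasing. The jerk bound gives $\partial^3d(T_J)\geq0$. Hence $d$ vanishes up to time $T_J\geq1$.

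\emph{The vehicle passes through one slot.}
Let $j\geq1$, assume the claims for $j-1$, and use the local time $s=t-j$. Put $d=\xi(x)-p_{j-1}$. Then $d$ vanishes for $-4\delta\leq s\leq0$, and $-2M\leq\partial^6d\leq0$. For $|s|\leq\frac52\delta$ we thus have $d=O(\delta^6)$, and hence
\begin{align}
\label{eq:along}
\xi(x)=X(s)+O(\delta^3).
\end{align}
In the same range, $|\zeta(x)-Y(0)|\leq\eta+3M\delta<2\eta$. So the vehicle is inside the plug, and therefore in a slot, for all $|s|\leq\frac52\delta$.

By (a) and~\eqref{eq:ne}, every point of the slot of $e$ satisfies
\begin{align*}
\xi+\zeta=-\sigma b+\sigma\delta^3\hat c_e+O(\delta^5).
\end{align*}
The values of $\xi+\zeta$ on different slots thus differ by at least $\delta^3$. The trajectory is continuous if $\tau=0$, and otherwise one step changes $\xi+\zeta$ by at most $2M\delta^{10}$. So it stays in the slot of a single transition $e$. We do not yet know that $e$ applies to $C_{j-1}$.

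\emph{The slot forces both coordinates.}
Put
\begin{align*}
r=\zeta(x)-Y-\sigma\delta^3(\mu_ef_{j-1}+\hat c_e).
\end{align*}
Then $\nu_e(x)-n_e=r+\mu_ed$. By~\eqref{eq:along}, the premise of (b) holds at each time $t_i$. This gives the five alternating inequalities of Lemma~\ref{lem:handover}.

The function subtracted from $\zeta(x)$ is $P$ plus an affine function. So the derivative bounds give $\partial^6r\leq0$, $\partial^2r(T_A)\leq0$, and $\partial^3r(T_J)\geq0$. Here we use that $x$ is safe up to time $j+2>j+T_J$. By Lemma~\ref{lem:handover}, $d$ vanishes up to $t_5$, and $r$ vanishes on $[t_1,T_J]$.

\emph{The transition applies.}
At $s=\delta/2$ we now have $\nu_e(x)=\nu^*$ and
\begin{align*}
\xi(x)=X(\delta/2)-\sigma\delta^3f_{j-1}(j+\delta/2).
\end{align*}
Condition (c) forces $\xi(x)\in[\xi^-,\xi^+]$, that is, $f_{j-1}(j+\delta/2)\in D_e$. By~\eqref{eq:guard}, $e$ applies to $C_{j-1}$, so $C_j$ exists. By~\eqref{eq:step}, $r=u_j(x)-p_j$, and hence $u_j(x)=p_j$ on $[j,j+1]$. At time $j$ the two coordinates of $x$ are $p_{j-1}(j)$ and $p_j(j)$, so $x(j)-\Gamma(j)=O(\delta)$.
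\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[of Theorem~\ref{thm:main}]
Take the room and the intervals constructed above. Their data are obtained by rational operations from rational constants and the times $T_A$, $T_J$, and $t_i$. These times are rational if $\tau>0$. If $\tau=0$, they are critical points of rational polynomials, and hence algebraic.

\emph{(1) Winning states.}
If $\cM$ does not halt on $n$, the start state is winning by Lemma~\ref{lem:complete}. If it halts, the run is finite, and the start state is losing by Lemma~\ref{lem:sound}.

\emph{(2) Reachability.}
Suppose that a run ends in $C_{k+4}$, and call the state of its witness at time $k+\frac34$ a \emph{goal}. This state depends only on $C_{k-1},C_k,C_{k+1}$ and the parity of $k$. By Lemma~\ref{lem:drift}(2), there are at most two goals over all inputs. They are rational, and each has a safe continuation of duration $3$. We claim that $\cM$ halts on $n$ exactly if a goal is reachable from the start state of $n$. One direction is Lemma~\ref{lem:complete}.

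Conversely, let a safe trajectory leave the start state at time $\frac34$ and reach a goal at time $t$. Append the safe continuation, and apply Lemma~\ref{lem:sound} with $j=\lfloor t\rfloor$. Then $\|\Gamma(t)-\Gamma(k+\frac34)\|\leq2\eta$. By~\eqref{eq:eta}, $j$ and $k$ have the same parity, and $|t-j-\frac34|\leq\frac18$.

Write $\tilde p_k$ and $\tilde f_k$ for the functions of the finite run that defines the goal. The monic sextics $p_j(t+s)$ and $\tilde p_k(k+\frac34+s)$ have the same state at $s=0$, so they are equal. Comparing the coefficients of $s^5$ gives $t=j+\frac34$. It follows that $f_j(j+s)=\tilde f_k(k+s)$ for all $s$. These affine functions determine their configurations, because $|w|\leq5$ and the labels $\ell_q$ are at least $100$ apart. So the run on $n$ contains a configuration of a finite run, and $\cM$ halts on $n$.

\emph{(3) Grids.}
Let $\tau>0$. If $\cM$ runs forever on $n$ with bounded counters, then the run visits finitely many configurations. The witness then takes finitely many values on $\TT$, all rational, so it lies on a grid.

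Conversely, suppose that an infinite safe trajectory from the start state lies on $\frac1R\ZN^2$. By Lemma~\ref{lem:sound}, the run is infinite, and $p_j(j+\tau)-p_j(j)\in\frac1R\ZN$ for all $j\geq1$. This difference is $(-1)^j\delta^3\tau v_j$ plus a constant that depends only on the parity of $j$. Since $0<v_j\leq1$, the numbers $v_j$ take finitely many values. By Lemma~\ref{lem:drift}(3), the counters are bounded. So the start state is winning on a grid exactly if $\cM$ runs forever on $n$ with bounded counters.

\emph{(4) The shield.}
Let $\tau>0$, and let $\Pi$ be the Taylor polynomial of $\Gamma$ of degree $5$ at time $\frac23$. At that time, each coordinate of $\Gamma$ has second derivative below $9$ and third derivative above $-15$. Moreover, $\Gamma(\frac23)$ is an interior point of the tube, at distance more than $\eta$ from the plugs. Since $\Pi^{(6)}=0$, there is a rational $h>0$ such that $\Pi$ satisfies all constraints on $[\frac23-2h,\frac23]$ with a positive margin. Both $h$ and the margin are independent of $\delta$, for small $\delta$.

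For input $n$, define a curve as follows. On $[\frac23-2h,\frac23-h]$ it is $\Pi$. From time $\frac23$ on it is the witness. In between it is $\Pi$ plus the polynomial of degree at most $11$ that matches the derivatives of orders $0,\dots,5$ at both ends. This correction and its derivatives are $O(\delta)$, so for small $\delta$ the curve is safe on $\TT$. Its samples are rational and computable from $n$.

The first six samples form a state that does not depend on $n$. This state is winning, because $\cM$ fails to halt on some input. Now submit the later samples, up to time $\frac34$, to the maximally permissive shield one at a time, and stop at the first refusal. If the start state of $n$ is winning, all samples are permitted. If all are permitted, then the last state reached, which is that start state, is winning. A computable shield would therefore decide whether $\cM$ halts on $n$.
\qed
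\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
The $k$-th set of the fixpoint iteration consists of the states that have a safe continuation of $k$ steps. It is defined by a computable formula of linear real arithmetic with rational coefficients, so membership is decidable, uniformly in $k$. If the iteration stabilised, one of these sets would be the winning region. If a computable function bounded the survival time of losing states, a single membership test would decide whether a state is winning. Both conclusions contradict Theorem~\ref{thm:main}(1). A computable bound on $R$ would reduce the problem of Theorem~\ref{thm:main}(3) to finitely many finite safety games.
\qed
\end{proof}

\end{document}
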